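# Square-Root Scaling of Plain Polar Secrecy Codes under Maximum-Likelihood Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plain polar secrecy code assigns each row of Arıkan's transform to a message bit, a random bit or a frozen bit. The known bounds on its mutual information security (MIS) leakage scale with the polar scaling exponent, which is well above two. We show that a different choice of rows removes this loss. Let the wiretap channel be an erasure channel, or a finite binary-input symmetric channel with positive transition probabilities, such as the binary symmetric channel. For a noiseless main channel and rates near the secrecy capacity, our codes of length $n$ match the leakage of the best zero-error wiretap code, up to $n^{o(1)}$ message bits and a polynomially small term. For a degraded pair of such channels, the gap to the secrecy capacity and the normalized leakage are both $O(n^{-1/2})$ at any fixed error probability under maximum-likelihood decoding. Only the $2\times2$ kernel is used, with no precoding, hashing or chaining.

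## I. Introduction

In Wyner's model [1], Alice sends a $k$-bit message $\mathbf U$ to Bob through $n$ uses of a main channel $W^*$, and Eve receives $\mathbf Z$ through a wiretap channel $W$. Weak secrecy asks that the MIS leakage $I(\mathbf U;\mathbf Z)$ be $o(k)$, and strong secrecy asks that it vanish [2]. If both channels are binary-input memoryless symmetric (BMS) and $W$ is degraded with respect to $W^*$, the secrecy capacity is $C_s=C(W^*)-C(W)$.

Mahdavifar and Vardy [4] achieved $C_s$ with Arıkan's polar codes [3]. Mahdavifar and Abbasi [5] then studied the class of all *plain* polar secrecy codes, in which the rows may be assigned arbitrarily. For the usual assignment, they bounded the gap to $C_s$ and the normalized leakage by $O(n^{-1/\mu})$, where $\mu$ is an upper bound on the polar scaling exponent. That exponent exceeds $3.5$ [6]. They observed that large kernels bring $\mu$ close to $2$ (see [7]–[9]), and they expected the order $n^{-1/2}$ itself from random codes.

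Random coding benchmarks for wiretap channels are given in [10]. Numerical bounds for polar codes fall short of them and improve when the rows are chosen by weight [11], [12]. A similar effect is known for maximum-likelihood (ML) decoding [13]. The closest theorem we know of is the recent optimal scaling of Reed–Muller codes on the binary erasure channel (BEC) [14]. We are not aware of a published choice of rows with exponent two on the binary symmetric channel (BSC), for either leakage or decoding.

In this paper, we show that plain polar secrecy codes attain the order $n^{-1/2}$. The results below assume that each noisy channel is a BEC or a finite BMS channel with positive transition probabilities.

- For a noiseless main channel and rates within $n^{-0.1}$ of $C_s$, the codes are optimal among all zero-error wiretap codes, up to $n^{o(1)}$ message bits and polynomially small leakage. In particular, they achieve strong secrecy with the optimal second-order rate. Encoding and decoding take $O(n\log n)$ operations (Theorem 8).
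- For a degraded pair, the gap and the normalized leakage are $O(n^{-1/2})$, with explicit constants, under ML decoding (Theorem 9).

The same construction gives plain polar codes that achieve the channel dispersion under ML decoding. Slightly weaker bounds follow for arbitrary BMS channels (Corollary 10).

We keep the usual choice of rows, except for $n^{o(1)}$ added rows and a short initial segment. In that segment we select a product of two Reed–Muller-type codes. If two codewords differ there, their likelihoods behave as though some positions had been erased in every later stage of the transform. A few erasures make the frozen bits of those stages uninformative. As a result, one small code compensates for the unpolarized bit-channels of the whole transform.

Section II contains preliminaries and Section III the construction. Section IV bounds the leakage and the error probability. Section V gives the scaling theorems.

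## II. Preliminaries

### A. Notation Convention

The block length $n=2^m$ is assumed large, $\log$ is to base two, and $t_+=\max(t,0)$. Fix any $\alpha\ge2$. Implied constants depend only on $\alpha$ and the channels. A quantity is *negligible* if it is $n^{-\omega(1)}$.

We identify an output of a BMS channel with its soft value $y=\Pr(0\mid\text{output})-\Pr(1\mid\text{output})$, computed for a uniform input. Its law $Q$ under a uniform input is symmetric, and its law under input $0$ is $P(dy)=(1+y)Q(dy)$. The same letters denote product measures, and the corresponding laws for synthesized channels. For a vector $y$, let $p(y)=\prod_x(1+y(x))$. For a binary word $c$, let $y^c$ be $y$ with its signs flipped on the support of $c$.

Put $T=\mathbb E_Q\,y^2$. The capacity $C$ and the Bhattacharyya parameter $Z$ obey the standard bounds
$$T/(2\ln2)\le C\le T\le1-Z^2,\qquad C+Z\ge1,\tag{1}$$
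and the bit error probability is at least $Z^2/4$.

For $n$ uses of $W$, the information density is $\imath=\log p(Y)$ with $Y\sim P$. It has mean $nC$ and variance $n\sigma^2$, where $\sigma^2$ is the dispersion. Define
$$\mathcal L(K)=\mathbb E(\imath-K)_+ .$$

**Definition 1.** A BMS channel is *positive* if it has finitely many outputs and all its transition probabilities are positive. It is *regular* if $0<C<1$ and it is positive or a BEC.

### B. Polar Codes

Let $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Index the columns of $G^{\otimes m}$ by $x\in\mathbb F_2^m$ and the rows by $s\in\{-,+\}^m$, so that row $s$ is the monomial $\prod_{i:s_i=-}x_i$. We identify a set of rows with the code it spans. The bit-channel of row $s$ is $W_s$, with capacity $C(W_s)$. A plus step squares $Z$, and a minus step at most doubles it [3].

Splitting according to $x_1$, a codeword is $(u+v,v)$ and an output is $y=(y',y'')$. A polarization step forms, entrywise and with $0/0=0$,
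$$y^-=y'y'',\qquad y^+=\frac{y'+y''}{1+y'y''},\qquad\text{so that}\quad p(y)=p(y^-)p(y^+).\tag{2}$$
Flipping by $(u,0)$ takes $y^-$ to $(y^-)^u$. Flipping by $(v,v)$ fixes $y^-$ and takes $y^+$ to $(y^+)^v$. Under $P$ and given $y^-$, the entries of $y^+$ are independent, and each is distributed as the output of some BMS channel under input $0$.

A *tree automorphism* of $\mathbb F_2^e$ is a permutation of the form $x_i\mapsto x_i+\tau_i(x_{i+1},\dots,x_e)$, $i\le e$. Translations are examples. Since (2) is symmetric in $y'$ and $y''$, the $2^e$ values computed from $2^e$ inputs in $e$ steps are invariant under tree automorphisms.

Put $\epsilon=n^{-4\alpha-10}$ and $\mathcal G=\{s:Z(W_s)<\epsilon\}$. It is known [15] that $|\mathcal G|\ge nC-n^{1-\Omega(1)}$. With (1) and $\sum_sC(W_s)=nC$, this gives
$$\sum_s\big|\mathbf 1[s\in\mathcal G]-C(W_s)\big|\le n^{1-\Omega(1)}.\tag{3}$$

### C. Polar Secrecy Codes

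The polar secrecy code associated with disjoint row sets $(\mathcal A,\mathcal R)$ places the message on $\mathcal A$, uniform random bits on $\mathcal R$, and zeros elsewhere. Its rate is $R_s=k/n$, where $k=|\mathcal A|$.

For a linear code $\mathcal C$, let $f_{\mathcal C}(y)=\mathbb E_{c\in\mathcal C}\,p(y^c)$. This is the output density of a uniform codeword $\mathbf X$ with respect to $Q$. The divergence of that output from $Q$ is
$$D(\mathcal C)=\mathbb E_P\log f_{\mathcal C}=nC-I(\mathbf X;\mathbf Z).$$
Deleting one row increases $D$ by at most one. We use the leakage bound of [4], [5] in the following form.

**Proposition 1.** *For every message distribution, $I(\mathbf U;\mathbf Z)\le D(\mathcal R)\le\sum_{s\notin\mathcal R}C(W_s)$.*

*Proof.* Given any message, the output is at divergence $D(\mathcal R)$ from $Q$. This gives the first inequality. For a uniform input $\mathbf V$ to the transform, $D(\mathcal R)=I(\mathbf V_{\mathcal R^c};\mathbf Z)$. The chain rule gives the second. ∎

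## III. The Choice of Rows

Let $W$ be regular, and set
$$j=\lceil\tfrac23\log m\rceil,\quad d=\lceil\tfrac12\log m\rceil,\quad b=8d,\quad \rho=2^{-m^{3/4}},\quad\zeta=2^{-m^{0.6}}.$$
The rows that begin with $j$ minus signs form the *head*. The other rows form the *tail*.

### A. The Head

The channel reached by $j$ minus steps has $T$-parameter $\theta=T(W)^{2^j}$. Let $\kappa$ be its capacity. Let $\ell\ge d$ be the smallest integer with $\kappa2^\ell\ge\frac14\binom{\ell}{\le d}$, and put $L=\binom{\ell}{\le d}$ and $\Lambda=\kappa2^\ell$. Then
$$\ell=2^j\log\frac1{T(W)}+O(\log^2m)=\Theta(m^{2/3}),\qquad \frac L4\le\Lambda\le\frac L2,\qquad L=2^{\Theta(\log^2m)}.\tag{4}$$

The *inner code* is the Reed–Muller code of degree $d$ in $x_{j+1},\dots,x_{j+\ell}$.

The *outer code* uses the last $m'=m-j-\ell$ variables and has length $N=2^{m'}$. List the orbits of their monomials under cyclic shifts of the variables, in order of nondecreasing degree. The outer code is spanned by an initial segment of this list. Denote its rate by $R$.

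Let $\mathcal H$ be the tensor product of the two codes. Multiplying its monomials by $x_1\cdots x_j$ gives $RLN$ head rows. Let $\mathcal S$ consist of these rows and the tail rows in $\mathcal G$.

An orbit has at most $m$ elements, so $|\mathcal S|$ can be adjusted in steps of at most $mL=n^{o(1)}$. We always take $|\mathcal S|=nC+O(n^{0.9})$. The head capacities sum to $\Lambda N$, and $N=n^{1-o(1)}$. Hence (3) gives
$$|RL-\Lambda|\le1,\qquad 1/5\le R\le3/5.\tag{5}$$
In particular, the initial segment ends at degree $m'/2+O(\sqrt m)$.

For a set $I$ of outer coordinates, let $\operatorname{rk}I$ be the dimension of the projection of the outer code on $I$. Put $\operatorname{nul}I=|I|-\operatorname{rk}I$.

**Lemma 2.**

*(i) For every $I$, $\operatorname{rk}I\ge R|I|+|I|(N-|I|)/(2m^2N)$.*

*(ii) If $J$ contains each coordinate independently with probability $\zeta$, then $\mathbb E\,2^{\operatorname{nul}J}\le1+n^{-\omega(1)}$.*

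*Proof.* The standard monomials of the vanishing ideal of $I$ form a set $\Delta$ of size $|I|$ that is closed under taking divisors and is linearly independent on $I$. So $\operatorname{rk}I$ is at least the number of outer monomials in $\Delta$.

(i) Let $f,g$ be the indicators on $\{0,1\}^{m'}$ of the outer monomials and of $\Delta$. Both are decreasing, so their differences $\partial_if,\partial_ig$ along coordinate $i$ take values in $\{0,1\}$. Let $\mathsf N_t$ be the operator that resamples each coordinate with probability $1-t$. Fourier expansion gives
$$4\operatorname{Cov}(f,g)=\sum_i\int_0^1\langle\partial_if,\mathsf N_t\partial_ig\rangle\,dt\ \ge\ \frac1{m'}\sum_i\mathbb E\partial_if\;\mathbb E\partial_ig .$$
For the inequality, keep only the event that all the other $m'-1$ coordinates are resampled. By the Poincaré inequality, $\sum_i\mathbb E\partial_ig\ge4\operatorname{Var}g$. By the same inequality and cyclic symmetry, $\mathbb E\partial_if\ge4R(1-R)/m'$ for every $i$. Thus $\operatorname{Cov}(f,g)\ge\operatorname{Var}(g)/(2m^2)$, which proves (i).

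(ii) For $\lambda\ge1$ we have $\sum_{s\in\Delta}\lambda^{\deg s}\le|\Delta|^{e}$, where $e=\log(1+\lambda)$. This follows by splitting on one variable and using $u^e+(2^e-1)v^e\le(u+v)^e$ for $u\ge v\ge0$. The Chernoff bound then shows that the fraction of $\Delta$ with degree above $\frac12\log|\Delta|+t$ is at most $\exp(-2t^2/m)$. Taking $t=m^{0.6}/3$ gives
$$\operatorname{nul}I\le|I|/m^3\qquad\text{whenever }|I|\le20\zeta N.$$

Now let $J$ have density $t\le2\zeta$. Then $A(t)=\mathbb E\,2^{\operatorname{nul}J}$ is the weight enumerator of the dual code. Let $J'$ be the union of the supports of the dual words contained in $J$, so that $\operatorname{nul}J'=\operatorname{nul}J$. By Jensen's inequality,
$$tA'(t)=\tfrac12\mathbb E\big[2^{\operatorname{nul}J}|J'|\big]\ge\tfrac12m^3(A\log A-\delta).$$
Here $\delta=N2^{-20\zeta N}(1+6\zeta)^N$ accounts for the event $|J|>20\zeta N$, and is negligible. Since $A\ge1$, the function $t^{-m^3/2}(\ln A-\delta)$ is nondecreasing. Comparing $t=\zeta$ with $t=2\zeta$ gives $\ln A(\zeta)\le\delta+N2^{-m^3/2}$. ∎

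A *column*, a *cell* and a *block* are the sets of positions obtained by fixing all variables after $x_j$, after $x_{j+b}$ and after $x_{j+\ell}$, respectively. A word $a\in\mathcal H$ has one bit for each column, and it restricts to an inner word on each of the $N$ blocks. Call $a$ *far* if it is nonzero on at least half of the blocks. Call it *near* if it is neither far nor zero.

The bias of an inner word $h$ is the mean of $(-1)^{h(x)}$. We use two known bounds.

- There are absolute constants $c_1>0$ and $0<c_2\le\frac12$ such that at most a fraction $2^{-c_2L}$ of the inner words have $|\text{bias}|\ge2^{-c_1\ell/d}$ [16, Lemma 2]. We call the other words *balanced*.
- At most $2^{O(dL/\ell)}$ inner words have bias at least $c_2/4$ [17, Theorem 3.3].

A block $y$ of head channel outputs is *typical* if $|\log p(y)-\Lambda|\le\Lambda/m^3$. By Bernstein's inequality, this fails under $P$ with probability $\exp(-\Omega(\Lambda/m^6))$, which is negligible. Let $\hat p$ equal $p$ when all blocks of its argument are typical, and $0$ otherwise. For an inner word $h$, put
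$$\phi(h)=\mathbb E_Q[p(y)p(y^h)]=\prod_x\big(1+\theta(-1)^{h(x)}\big),\qquad\hat\phi(h)=\mathbb E_Q[\hat p(y)\hat p(y^h)],$$
$$g(h)=\begin{cases}\phi(h)\,\big(1+\zeta^2\mathbf 1[h\text{ vanishes on some cell}]\big),&h\text{ balanced},\\ 2\hat\phi(h),&\text{otherwise}.\end{cases}$$
For $a\in\mathcal H$, let $g(a)$ be the product of $g$ over its blocks.

The next count is in the style of Thommesen's analysis of concatenated codes [18]. Products of Reed–Muller codes are used for a different purpose in [19].

**Lemma 3.**
$$\frac1{|\mathcal H|}\sum_{a\text{ far}}g(a)\le1+n^{-\omega(1)},\qquad\sum_{a\text{ near}}\mathbb E_Q\sqrt{\hat p(y)\hat p(y^a)}\le n^{-\omega(1)}.$$

*Proof.* Give an inner word type 0 if it is zero, type 1 if it is nonzero with bias at least $c_2/4$, type 3 if it is balanced, and type 2 otherwise. Put $\gamma=2^{-d-2}\ge1/(8\sqrt m)$ and
$$(\beta_0,\beta_1,\beta_2,\beta_3)=(1,\,1-\gamma,\,c_2,\,0).$$
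Since $d/\ell=o(\gamma)$, a uniform inner word has type at most $i$ with probability at most $2^{-\beta_iL}$. Moreover, a word of type $i\le2$ satisfies
$$\log\hat\phi(h)\le\big(\beta_i-\gamma\mathbf 1[i>0]+m^{-3}\big)\Lambda.\tag{6}$$
For types 0 and 1, use $\hat p(y)\hat p(y^h)\le2^{(1+m^{-3})\Lambda}\sqrt{p(y)p(y^h)}$. The head channel has $Z\le2^{-\kappa/2}$ by (1), and a nonzero inner word has weight at least $2^{\ell-d}$. For type 2, use $\phi(h)\le\exp(\theta2^\ell c_2/4)\le2^{c_2\Lambda/2}$.

Fix a type for every block. Let $I_i$ be the set of blocks of type at most $i$, and let $\Sigma$ be the sum of $\beta_{\text{type}}$ over all blocks. Choose a maximal independent set of outer coordinates in $I_0$, and extend it within $I_1$ and then within $I_2$. On this set, the blocks of a uniform $a$ are independent and uniform. So the pattern of types has probability at most $2^{-L\sum_{i\le2}(\beta_i-\beta_{i+1})\operatorname{rk}I_i}$. By Lemma 2(i), this is at most
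$$2^{-RL\Sigma-\Lambda m^{-2.5}\min(|I_0|,\,N-|I_0|)/16}.\tag{7}$$

*Near words.* A zero block contributes a factor at most $1$. A block of type $i\ge1$ contributes at most
$$2^{-(1-m^{-3})\Lambda}\hat\phi(h)\le2^{1-(1-\beta_i-2m^{-3})\Lambda}.$$
For type 3 this uses $\phi\le2$, which is shown below. Multiply these factors by (7) and by $|\mathcal H|=2^{RLN}$, and apply (5). The pattern contributes at most $2^{-\Lambda(N-|I_0|)/m^3}$. The sum over patterns is at most $(1+3\cdot2^{-\Lambda/m^3})^N-1$, which is negligible.

*Balanced blocks.* Write $\phi(h)=e^{\xi S}/(\cosh\xi)^{2^\ell}$, where $\tanh\xi=\theta$ and $S=\sum_x(-1)^{h(x)}$. The denominator is $1+O(\Lambda\theta)$. For balanced $h$, we have $|\xi S|\le\zeta_0$ with $\zeta_0=2^{-\Omega(\ell/d)}$. Hence $|g(h)-1|\le\zeta/4$.

The Taylor polynomial of $e^t$ of the even degree $2^d$ is nonnegative on $\mathbb R$, and it is within $\zeta_0^{2^d}$ of $e^t$ for $|t|\le\zeta_0$. This error is negligible. The bits of a uniform inner word are $2^d$-wise independent, so the mean of that polynomial at $\xi S$ is at most $(\cosh\xi)^{2^\ell}$. Also, a uniform inner word vanishes on a given cell with probability at most $2^{-\binom{8d}{d}}\le2^{-m^{3/2}}$.

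Let $g_0$ equal $g$ on balanced words and $1$ elsewhere. The preceding estimates show that its mean $\bar g$ is at most $1+n^{-\omega(1)}$. We can therefore write $g_0/\bar g=1-\zeta+\zeta\psi$, where $0\le\psi\le2$ and $\mathbb E\psi=1$.

*Far words.* Condition on the blocks in $I_2$. The product of $g_0/\bar g$ over the other blocks is an average of $\prod_J\psi$, where $J\subseteq I_2^c$ is random with density $\zeta$. All but at most $|I_2|+\operatorname{nul}J$ of the blocks in $J$ are conditionally independent and uniform. By Lemma 2(ii), the product of $g_0$ has conditional mean at most $(1+n^{-\omega(1)})2^{|I_2|}$.

Since $|I_0|\le N/2$, equations (5)–(7) show that the probability of the prescribed types on $I_2$, times the factors $g$ on $I_2$, is at most $2^{-\Lambda|I_2|/m^3}$. The sum over patterns is at most $(1+n^{-\omega(1)})(1+6\cdot2^{-\Lambda/m^3})^N$. ∎

### B. The Tail

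For an output $y$ of length $n$, put $y_0=y$ and
$$y_q=y_{q-1}^-,\qquad z_q=y_{q-1}^+\qquad(1\le q\le j).$$
These *level-$q$* vectors are indexed by $x_{q+1},\dots,x_m$, so they also split into columns, cells and blocks. Applying $j+b-q$ further steps to $z_q$ gives $2^{j+b-q}$ vectors, called *layers*, each with one entry per cell. The layers of all levels correspond to the prefixes of length $j+b$ of the tail rows.

Let $y_*$ be the largest soft output of $W$ below $1$. A column is *clean* at level $q$ if all its entries in $y_q$ equal $y_*^{2^q}$. A cell is *quiet* if $\sum|y_j(x)|\le\frac12$ over the cell. For positive $W$, every cell is quiet.

A *probe* $F$ selects at most one level-$q$ position in each cell. Let $z_q^F$ be $z_q$ with each selected entry set to $0$, provided its column is clean. The *$t$-probe* selects, independently in each quiet cell, a uniform position with probability $t$.

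The erased positions depend on $y$ only through $y_q$. Hence, under $P$ and the $t$-probe, the entries of a layer of $z_q^F$ are independent outputs of a BMS channel $V^t=(1-t)V^0+tV^1$. Here $V^0$ is the unprobed channel, and $V^t$ degrades as $t$ grows. Polarizing $V^t$ further defines a channel $W_s^t$ for every tail row $s$, with $W_s^0=W_s$. Put
$$\mathcal X=\{s\text{ in the tail}:\ s\notin\mathcal G,\ C(W_s^\rho)\ge\epsilon\}.$$

**Lemma 4.** $|\mathcal X|\le n^{o(1)}$.

*Proof.* We combine mean square error with the Efron–Stein inequality, as Reeves and Pfister do for Reed–Muller codes [20]. Write the input as $X=\pm1$ with mean $\pi\in(-1,1)$. Its posterior mean is $\hat X=(\pi+y)/(1+\pi y)$. The quantity $T_\pi=\operatorname{Var}\hat X/\operatorname{Var}X$ is linear in the channel, $T_0=T$, and
$$\mathbb E\operatorname{Var}(\hat X\mid X)=T_\pi(1-T_\pi)\operatorname{Var}X.$$
Say that a family of channels has *rate $\lambda$* at $t$ if $-\frac{d}{dt}T_\pi\ge\lambda T_\pi(1-T_\pi)$ for every $\pi$.

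*Step 1: a plus step preserves the rate, and a minus step multiplies it by $1+Z^2/8$.* Let $U$ be the new input, and let $X_i,Y_i$ be the inputs and outputs of the two channel uses. Given $Y_2$, the estimate $\hat U$ is an affine function of $\mathbb E[X_1\mid Y_1,Y_2]$. Apply the hypothesis with the prior of $X_1$ given $Y_2$, and do the same for the second use. This gives
$$-\tfrac d{dt}\operatorname{Var}\hat U\ge\lambda\,\mathbb E\big[\operatorname{Var}(\hat U\mid X_1,Y_2)+\operatorname{Var}(\hat U\mid X_2,Y_1)\big]=\lambda\,\mathbb E[v_1+v_2+2v_{12}].$$
Here $v_1,v_2,v_{12}$ are the variances in the Hoeffding decomposition of $\hat U(Y_1,Y_2)$ given $X_1,X_2$. By channel symmetry, $v_1+v_2+v_{12}=\operatorname{Var}(\hat U\mid U)$. So the rate is preserved.

For a minus step, $\hat U$ is increasing in $Y_1Y_2$. For fixed $y\ne y'$, the sign of $\delta=\hat U(y,Y_2)-\hat U(y',Y_2)$ is that of $(y-y')Y_2$. Given $X_2$, each of the events $Y_2\ge0$ and $Y_2\le0$ has probability at least $Z^2/4$. By Cauchy–Schwarz, $\operatorname{Var}\delta\ge\frac14Z^2\,\mathbb E\delta^2$. Averaging over independent copies $y,y'$ of $Y_1$ gives $v_{12}\ge\frac14Z^2(v_1+v_{12})$. The same holds with $v_2$, and the claim follows.

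*Step 2: each $V^t$ has rate $2^{-O(2^j)}$ at every $t$.* By linearity in $t$, it suffices to prove
$$T_\pi(V^0)-T_\pi(V^1)\ge2^{-O(2^j)}\,T_\pi(V^0)\big(1-T_\pi(V^0)\big).\tag{8}$$

Suppose $W$ is a BEC. Then $T_\pi=T$, and a layer entry is a monotone Boolean function of the entries of $z_q$ in one cell. By Efron–Stein, a uniform position is unerased and pivotal with probability at least $2^{-j-b}T(1-T)$. Given $z_q$, the entries of $y_q$ are independent, and each equals $1$ with probability at most $C^{2^{q-1}}$. So, with conditional probability at least $\frac12(1-C)^{2^j}$, the selected column is clean and the cell is quiet. This proves (8).

Suppose $W$ is positive. First consider a tail channel of depth $j$, which is computed from one column, and probe that column with probability $t$. All soft values of depth $i$ satisfy $1-|y|\ge2^{-O(2^i)}$. Thus the derivative of $\hat X$ in $y$ lies between $(1-\pi^2)/4$ and $(1-\pi^2)2^{O(2^j)}$.

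The column is clean with probability $2^{-O(2^j)}$, and its entries of $z_q$ are then independent outputs of one BSC. With probability at least $2^{-2^j}$, that BSC makes no error in the column. In this case the unprobed values of depth $i$ are at least $2^{-O(2^i)}$. Each step multiplies the change caused by the probe by at least $y$ or $(1-y^2)/4$, where $y$ is the unprobed value. The final change is therefore at least $2^{-O(2^j)}$.

The loss in $\operatorname{Var}\hat X$ is the mean squared change in $\hat X$, so it is at least $(1-\pi^2)^22^{-O(2^j)}$. On the other hand, $\operatorname{Var}\hat X\le(1-\pi^2)^22^{O(2^j)}$. This family thus has rate $2^{-O(2^j)}$ at $t=0$. Apply Step 1 for $b$ more steps. The derivative at $0$ of the resulting family is $2^b(V^1-V^0)$, which proves (8).

*Step 3: counting.* Let $s\in\mathcal X$. For $0\le t\le\rho$, degradation and (1) give $Z(W_s^t)\ge\epsilon$ and $\epsilon\le T(W_s^t)\le1-\epsilon^2$. So $\ln\frac T{1-T}$ decreases by $O(m)$ on $[0,\rho]$. For at least half of these $t$, any rate of $W_s^t$ is $O(m/\rho)$. Hence a single $t$ has this property for at least half of $\mathcal X$. Fix it.

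Among the last $m-j-b$ steps of such a row, call a step *special* if it is a minus step taken at $Z\ge m^{-0.1}$, or a plus step taken at $Z<m^{-0.1}$. By Steps 1 and 2, there are $O(m^{0.95})$ special minus steps. A special plus step raises $-\log Z$ by at least $0.1\log m$. No step lowers it by more than $1$, and it ends at $O(m)$. So there are $O(m/\log m)$ special plus steps.

A row is determined by its prefix and the times of its special steps. Therefore $|\mathcal X|\le2^{j+b+1}\binom m{\le O(m/\log m)}=n^{o(1)}$. ∎

## IV. Bounds on the MIS Leakage of Polar Secrecy Codes

We first need an inequality for negative moments. It is related to reverse hypercontractivity [21] and to Samorodnitsky's comparison of noise with random erasures [22].

**Lemma 5.** *Let $\psi>0$ be a function on $(\Omega\cup\{*\})^M$, with $\Omega$ finite. Suppose that changing one coordinate changes $\ln\psi$ by at most $B$. Let $\nu_1,\dots,\nu_M$ be independent random probability distributions on $\Omega\cup\{*\}$ with $\nu_i(\Omega)\le\delta$. Put $\nu=\prod\nu_i$ and $\bar\nu=\prod\mathbb E\nu_i$. If $\lambda\ge1$ and $8\lambda\delta(B+2)\le1$, then*
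$$\mathbb E\big[(\mathbb E_\nu\psi)^{-\lambda}\big]\le\exp(-\lambda\,\mathbb E_{\bar\nu}\ln\psi).$$

*Proof.* Let $M=1$, normalize $\psi(*)=1$, and put $S=\mathbb E_\nu\ln\psi$. Then $|\lambda S|\le\frac18$. For $t\ge-B$ we have $e^t\ge1+t+t^2/(B+2)$. Cauchy–Schwarz and then Taylor's theorem give
$$\mathbb E_\nu\psi\ge1+S+\frac{S^2}{\delta(B+2)}\ge1+S+8\lambda S^2\ge(1-\lambda S)^{-1/\lambda}.$$
The expectation in the lemma is thus at most $1-\lambda\mathbb ES\le e^{-\lambda\mathbb ES}$.

For general $M$, apply this to the last coordinate with $\nu_1,\dots,\nu_{M-1}$ fixed. By Hölder's inequality, a geometric mean of averages is at least the average of the geometric means. We may therefore replace $\psi$ by its geometric mean in the last coordinate and use induction. Both kinds of mean preserve the bound $B$. ∎

Let $\mathcal C$ be the code with rows $\mathcal S\cup\mathcal X$. The column parities of a codeword form a word of $\mathcal H$. Let $\mathcal C_a$ be the set of codewords with parities $a$. It is a coset of the tail code $\mathcal C_0$. The next proposition reduces the correlation between two cosets to a quantity that involves only the head.

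**Proposition 6.** *There is a set $\mathcal E$ of outputs, with $P(\mathcal E^c)\le n^{-\alpha-2}$, on which all blocks of $y_j$ are typical and for which the following holds. The functions $\Phi_a(y)=\mathbb E_{c\in\mathcal C_a}(p\mathbf 1_{\mathcal E})(y^c)$ satisfy*
$$\mathbb E_Q[\Phi_0\Phi_a]\le(1+n^{-\alpha})\,g(a)\qquad\text{for all }a\in\mathcal H.$$

*Proof. Step 1: the set $\mathcal E$.* The rows of $\mathcal C$ that begin with $q-1$ minus signs and a plus sign define a code $\mathcal P_q$ at level $q$. Grouped by prefix, they also define a polar code on each layer. Let $f_q(z)$ be the product, over the layers of $z$, of the output densities of these layer codes. Then
$$\mathbb E_{v\in\mathcal P_q}\big[p(z^v)/f_q(z^v)\big]\le1.\tag{9}$$
For a single layer, this is the definition of the density. In general it follows by induction from (2), averaging over the plus code first.

Write $f_q^F(y)=f_q(z_q^F)$. When $p(y)>0$, changing $F$ in one cell changes $\ln f_q^F$ by at most $B=O(4^{j+b})=m^{O(1)}$. Indeed, one entry changes in each layer. For positive $W$, the entries satisfy $1-|z|\ge2^{-O(2^{j+b})}$. For a BEC, each layer density changes by a factor of at most two.

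Let $\Xi_q(y)$ be the mean of $\ln f_q^F(y)$ under the $\rho$-probe. Every tail row outside $\mathcal C$ has $C(W_s^\rho)<\epsilon$. By Proposition 1, each layer code has $D\le n\epsilon$ on its channel $V^\rho$. Pinsker's inequality gives $\mathbb E_P(\ln f)_+\le D+\sqrt D$ for its density $f$. Hence $\mathbb E_P(\Xi_q)_+\le n^{-2\alpha-4}$.

Let $\mathcal E$ be the set on which $p(y)>0$, all blocks of $y_j$ are typical, and $\Xi_q\le n^{-\alpha-1}$ for every $q$. Markov's inequality gives the stated probability. The set $\mathcal E$ is invariant under the tree automorphisms of each cell.

*Step 2: weights.* Fix $a$. Call a cell *usable* if $a$ is balanced on its block and nonzero on the cell. For each usable cell $i$, fix a column where $a=1$, and at each level fix a position in that column. Let $\omega_i$ be the factor of $p(y_j^a)$ that comes from cell $i$. Let $\bar\omega_i$ be its average over the translations of $y$ in that cell. On a quiet cell, both lie in $[\frac12,2]$.

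Let $F$ select the fixed position of each quiet usable cell, independently, with probability $\rho\bar\omega_i/\omega_i\le4\rho$. Put $H_q=\mathbb E_F[1/f_q^F]$, which is a function of $y_{q-1}$. Define nonnegative weights by
$$w_0=\mathbf 1_{\mathcal E},\qquad w_q(y_q)^2=\mathbb E_P\big[w_{q-1}^2/H_q\mid y_q\big].$$
Weights, and products that contain a factor $p$, are set to zero where $p=0$.

Each $w_q$ is invariant under the tree automorphisms of every column. This follows by induction on $q$. If a column of $y_q$ is clean, it is constant, so the automorphism fixes it. If it is not clean, nothing is erased in it. Then $H_q$, like $w_{q-1}$ and $P$, is unchanged by the automorphism.

*Step 3: removing one level.* Let $c$ be uniform in $\mathcal C_a$, and let $u_q$ be its sum over $x_1,\dots,x_q$. Then $u_{q-1}=(u_q+v,v)$, with $v$ uniform in $\mathcal P_q$ and independent of $u_q$. Put
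$$\Gamma_q(u)=\mathbb E_Q\big[(pw_q)(y_q)\,(pw_q)(y_q^u)\big].$$
We claim that, for every $u$ with column parities $a$,
$$\mathbb E_{v\in\mathcal P_q}\Gamma_{q-1}(u+v,v)\le\Gamma_q(u).\tag{10}$$

Write $y=y_{q-1}$ and $w=w_{q-1}$. Swapping the two positions of a pair preserves $pw$, and hence $\Gamma_{q-1}$. Where $u=1$, such a swap changes the corresponding bit of $v$. We may therefore let $v$ range over the sum of $\mathcal P_q$ and the space of all words supported in $\operatorname{supp}u$.

Let $\Pi$ average a function over the flips $(v,v)$ with $v$ in this larger space. It is an orthogonal projection that commutes with all flips. The left side of (10) is thus
$$\mathbb E_Q\big[\Pi(pw)(y)\;\Pi(pw)(y^{(u,0)})\big].\tag{11}$$

Each chosen column has odd parity, so it meets $\operatorname{supp}u$. Define $H$ like $H_q$, but with the fixed positions moved into $\operatorname{supp}u$ by translations of the columns. By the invariance in Step 2, we still have $\mathbb E_P[w^2/H\mid y_q]=w_q^2$.

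Next, $\Pi(pH)\le p(y_q)$. To see this, note that the flips in $\Pi$ fix $y_q$, and so they fix the clean columns and the law of $F$. For each $F$, averaging over the signs at the erased positions turns $p(z_q)$ into $p(z_q^F)$. Then (9) applies.

By Cauchy–Schwarz, $\Pi(pw)^2\le p(y_q)\,\Pi(pw^2/H)$. Therefore
$$\mathbb E_Q\big[\Pi(pw)^2\mid y_q\big]\le(pw_q)(y_q)^2.$$
Applying Cauchy–Schwarz to (11), conditionally on $y_q$, proves (10).

*Step 4: bounding the weight.* Iterating (10) gives $\mathbb E_Q[\Phi_0\Phi_a]\le\Gamma_j(a)$. The weight $w_j$ vanishes unless all blocks are typical. Use $2w_j(y_j)w_j(y_j^a)\le w_j(y_j)^2+w_j(y_j^a)^2$, and then the inequality of arithmetic and geometric means. This gives
$$\Gamma_j(a)\le\mathbb E_P\Big[\mathbf 1_{\mathcal E}\,\hat p(y_j^a)\prod_qH_q^{-1}\Big]\le\frac1j\sum_q\mathbb E_P\big[\mathbf 1_{\mathcal E}\,\omega\,H_q^{-j}\big].\tag{12}$$
Here $\omega$ is $\hat p(y_j^a)$ with the typicality condition dropped on the balanced blocks.

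Translate each quiet usable cell by an independent uniform vector $\tau_i$. This preserves $P$ and $\mathcal E$. Fix $y\in\mathcal E$, and weight the translations by $\omega(\tau y)$. They remain independent, with densities $\omega_i(\tau y)/\bar\omega_i$.

Probing $\tau y$ at the fixed position gives the same layers as probing $y$ at a translated position. So $H_q(\tau y)=\mathbb E_{F\sim\nu}[1/f_q^F(y)]$, where $\nu_i$ selects that translated position with probability $\rho\bar\omega_i/\omega_i(\tau y)$. The two ratios cancel, and $\mathbb E\nu_i$ is exactly the $\rho$-probe on cell $i$.

Apply Lemma 5 with $\lambda=j$ and $\delta=4\rho$. Extending the $\rho$-probe to an unusable cell changes the mean of $\ln f_q^F$ by at most $\rho B$. If there are $M_0$ unusable cells, each expectation on the right of (12) is therefore at most
$$\exp\big(jn^{-\alpha-1}+j\rho BM_0\big)\,\mathbb E_P[\mathbf 1_{\mathcal E}\,\omega].$$
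The last expectation is at most the product of $\phi$ over the balanced blocks and of $\hat\phi$ over the others. A block that contains unusable cells adds a factor of at most $\exp(j\rho B2^\ell)\le1+\zeta^2$. The definition of $g$ covers this factor. ∎

**Corollary 7.** *Let $W$ be regular and $|K-nC|\le n^{0.9}$.*

*(i) If $|\mathcal S|\ge K+(2\alpha+3)m$, then $D(\mathcal S\cup\mathcal X)\le\mathcal L(K)+O(n^{-\alpha})$.*

*(ii) If $|\mathcal S|+|\mathcal X|\le K-\alpha m$, then the ML block error probability of $\mathcal S$ is at most $\Pr(\imath\le K)+O(n^{-\alpha})$.*

*Each condition can be met with $\big||\mathcal S|-K\big|\le n^{o(1)}$.*

*Proof.* The last statement follows from Lemma 4 and the step size in Section III-A.

Split $\Phi=|\mathcal H|^{-1}\sum_a\Phi_a$ as $\xi_0+\xi_1+\xi_2$, according to whether $a$ is zero, near or far. Each $\Phi_a$ is invariant under $\mathcal C_0$, and $\mathbb E_Q[\Phi_a\mid y_j]\le\hat p(y_j^a)$. Conditional Cauchy–Schwarz, Proposition 6 and Lemma 3 give
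$$\mathbb E_P\big[\mathbf 1_{\mathcal E}\sqrt{\xi_1/\xi_0}\big]\le\sum_{a\text{ near}}\mathbb E_Q\sqrt{\Phi_0\Phi_a}\le n^{-\omega(1)},\qquad\mathbb E_P[\mathbf 1_{\mathcal E}\xi_2]\le1+2n^{-\alpha}.\tag{13}$$

(i) The function $f_{\mathcal C}-\Phi$ lies in $[0,2^n]$ and has mass $P(\mathcal E^c)$. By convexity of divergence, $D(\mathcal C)\le\mathbb E_P[\mathbf 1_{\mathcal E}\log\Phi]+O(n^{-\alpha})$. On $\mathcal E$, concavity of the logarithm and $\ln(1+t)\le\sqrt t$ give
$$\ln\Phi\le\ln(1+\xi_0)+\frac{\xi_2-1}{1+\xi_0}+\sqrt{\frac{\xi_1}{\xi_0}}\le\ln(1+e\xi_0)+(\xi_2-1)+\sqrt{\frac{\xi_1}{\xi_0}}.$$
By (13), the last two terms contribute at most $O(n^{-\alpha})$.

To bound $\xi_0$, decode $\mathcal C_0$ by successive cancellation, trying all values of the bits on $\mathcal X$. The resulting list has size $2^{|\mathcal X|}$ and misses the transmitted word with probability at most $n\epsilon$. So, except with probability $2n^{-\alpha-2}$, the transmitted word has posterior probability at least $2^{-|\mathcal X|}n^{-\alpha-2}$. In that case
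$$\xi_0\le|\mathcal C|^{-1}\sum_{c\in\mathcal C_0}p(y^c)\le n^{\alpha+2}2^{\imath-|\mathcal S|},$$
and hence $\log(1+e\xi_0)\le(\imath-K)_++O(n^{-\alpha})$. In the remaining case, use $\xi_0\le2^n$.

(ii) Choose the head word $a$ that maximizes $\Phi_a$. Then decode the tail by successive cancellation, which adds at most $n\epsilon$ to the error probability. By symmetry, assume that zero was sent. If $y\in\mathcal E$ and $\imath>K$, then $\xi_0\ge2^\imath/|\mathcal C|>n^\alpha$. An error in the head then requires $\xi_1\ge\xi_0$ or $\xi_2>n^\alpha$. By (13), this has probability $O(n^{-\alpha})$. The ML decoder does at least as well. ∎

## V. Finite-Length Scaling of Polar Secrecy Codes

### A. A Noiseless Main Channel

**Theorem 8.** *Let $W^*$ be noiseless, let $W$ be regular, and let $|K-nC(W)|\le n^{0.9}$. There is a plain polar secrecy code with the following properties.*

*(i) Message length: $k\ge n-K-n^{o(1)}$.*

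*(ii) Security: $I(\mathbf U;\mathbf Z)\le\mathcal L(K)+O(n^{-\alpha})$ for every message distribution.*

*(iii) Reliability: Bob makes no error, and encoding and decoding take $O(n\log n)$ operations.*

*Conversely, consider any code of length $n$ that Bob decodes without error, with $k\ge n-K+(\alpha+1)m+2$. For a uniform message, it has $I(\mathbf U;\mathbf Z)\ge\mathcal L(K)-n^{-\alpha}$.*

*Proof.* Take $\mathcal R=\mathcal S\cup\mathcal X$ from Corollary 7(i), and let $\mathcal A$ be its complement. Lemma 4 gives (i), and Proposition 1 gives (ii). Bob inverts $G^{\otimes m}$.

The converse is a standard information-spectrum argument. Let $\mathbf X$ be the transmitted word, and put $J=\log\big(2^k\Pr(\mathbf U\mid\mathbf Z)\big)$. Since $\mathbb E2^{-J}\le1$,
$$I(\mathbf U;\mathbf Z)=\mathbb EJ\ge\mathbb E\big[J+(2^{-J}-1)\log e\big]\ge\mathbb E(J-2)_+.$$
The word determines the message, so $\Pr(\mathbf U\mid\mathbf Z)\ge\Pr(\mathbf X\mid\mathbf Z)$. For each $z$, the map $x\mapsto2^{-n}p(z^x)$ is a probability distribution. By Markov's inequality, except with probability $n^{-\alpha-1}$,
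$$\Pr(\mathbf X\mid\mathbf Z)\ge n^{-\alpha-1}2^{-n}p(\mathbf Z^{\mathbf X}).$$
In that case $J-2\ge\log p(\mathbf Z^{\mathbf X})-K$. Finally, $\log p(\mathbf Z^{\mathbf X})$ is distributed as $\imath$ and is at most $n$. ∎

**Remark 1.** For fixed $t>0$, Cramér's moderate deviation theorem gives $\mathcal L(nC+t\sigma\sqrt{n\ln n})=n^{(1-t^2)/2+o(1)}$. Fix $\beta>0$ and take $\alpha>\beta$. In the setting of Theorem 8, the smallest gap to $C_s$ at which a zero-error code can leak at most $n^{-\beta}$ bits is then
$$(1+o(1))\,\sigma\sqrt{(1+2\beta)\ln n/n},$$
and plain polar secrecy codes attain it.

### B. A Noisy Main Channel

Starred symbols refer to $W^*$.

**Theorem 9.** *Let $W$ and $W^*$ be regular, with $W$ degraded with respect to $W^*$ and $C_s>0$. Let $K$ and $K^*$ be within $n^{0.9}$ of $nC(W)$ and $nC(W^*)$, respectively. There is a plain polar secrecy code with the following properties.*

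*(i) Message length: $|k-(K^*-K)|\le n^{o(1)}$.*

*(ii) Security: $I(\mathbf U;\mathbf Z)\le\mathcal L(K)+n^{o(1)}$ for every message distribution.*

*(iii) Reliability: under ML decoding, Bob's error probability is at most $\Pr(\imath^*\le K^*)+O(n^{-\alpha})$.*

*Proof.* Take $\mathcal S$ from Corollary 7(i) for $W$, and $\mathcal S^*$ from Corollary 7(ii) for $W^*$. We show that $\mathcal S\subseteq\mathcal S^*$. The tails are nested because polarization preserves degradation.

Eve's soft output is a conditional expectation of Bob's, and the capacities differ. Hence $T(W)<T(W^*)$, and (4) gives $\ell-\ell^*=\Theta(m^{2/3})$. A monomial of $\mathcal H$ has degree at most $d$ in Bob's inner variables. In Bob's outer variables, its degree is at most
$$d+\frac{m-j-\ell}2+O(\sqrt m)=\frac{m-j-\ell^*}2-\Omega(m^{2/3}).$$
It therefore belongs to $\mathcal H^*$.

Set $\mathcal R=\mathcal S$ and $\mathcal A=\mathcal S^*\setminus\mathcal S$. Then (i) and (iii) follow from Corollary 7. Part (ii) follows from Proposition 1 and $D(\mathcal S)\le D(\mathcal S\cup\mathcal X)+|\mathcal X|$. ∎

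Let $\mathsf G$ be a standard normal variable. Fix $P_e\in(0,1)$, define $t^*$ by $\Pr(\mathsf G>t^*)=P_e$, and fix any real $t$. Choose
$$K^*=nC(W^*)-t^*\sigma^*\sqrt n,\qquad K=nC(W)+t\sigma\sqrt n.$$
By the central limit theorem, Theorem 9 gives error probability at most $P_e+o(1)$, together with
$$C_s-R_s=\frac{t^*\sigma^*+t\sigma+o(1)}{\sqrt n},\qquad\frac{I(\mathbf U;\mathbf Z)}k\le\frac{\sigma\,\mathbb E(\mathsf G-t)_++o(1)}{C_s\sqrt n}.$$
This is the order that [5] expected from random codes. For sufficiently negative $t$, the code operates above the secrecy capacity.

The codes designed for the BSC also work on other channels. The comparison used here is the one behind Şaşoğlu's universality result for polar codes under ML decoding [23].

**Corollary 10.** *Fix $0<C<C^*<1$, and design the codes of Theorems 8 and 9 for BSCs with these capacities. Their security bounds, with $\mathcal L$ computed for the BSC, hold for every BMS wiretap channel of capacity at most $C$.*

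*Moreover, one plain polar secrecy code of rate $C^*-C-O(\sqrt{\log n/n})$ leaks at most $n^{o(1)}$ bits on every such wiretap channel. It has ML error probability $O(1/n)$ on every BMS main channel of capacity at least $C^*$. No degradation is assumed.*

*Proof.* A BMS channel is a mixture of BSCs. By Mrs. Gerber's lemma [24], it conveys at least as much information about any input bit as the BSC of equal capacity. Replacing one channel use at a time extends this to any input vector.

At equal capacity, $D(\mathcal R)$ and Bob's equivocation are therefore largest on the BSC. Data processing covers unequal capacities. Choose $K-nC$ and $nC^*-K^*$ to be large multiples of $\sqrt{n\log n}$. On the BSCs, $\mathcal L(K)\le1$ and the error probability is $O(n^{-2})$. By Fano's inequality, Bob's equivocation is $O(1/n)$, and the equivocation bounds the ML error probability. ∎

**Remark 2.** Corollary 7(ii) also applies to ordinary channel coding. On any regular channel, including the BSC, it gives a set of $nC-t^*\sigma\sqrt n-n^{o(1)}$ rows of $G^{\otimes m}$ with ML error probability at most $P_e+O(n^{-1/2})$. By [25], no code with that error probability has more than $n^{o(1)}$ additional information bits.

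**Remark 3.** The row sets are deterministic, but we have not analyzed the cost of computing them, and the estimates require very large $n$. For a noisy main channel, Theorem 9 does not give strong secrecy, because of its $n^{o(1)}$ term. We also provide no efficient decoder for a noisy main channel other than the BEC, where Gaussian elimination suffices.
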